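# Regenerative block bootstrap and splitting for weakly dependent Markov random fields

Claude

*Autonomous unpublished manuscript*

The regenerative method is extended from Markov chains to stationary nearest-neighbour Markov random fields on $\mathbb Z^d$. Three separated parts of one realization, covering all but a vanishing fraction of the data, are laid on top of one another. When the clusters of sites at which they disagree have sizes with finite moments of all orders, these clusters serve as regeneration blocks. Resampling them estimates the law of the studentized mean of $N$ observations with the error $O_P(N^{-1})$ of the i.i.d. bootstrap, in every dimension and with no block size to choose. For Gibbs fields with an unknown potential and possibly no atom, a splitting along concentric annuli gives an explicit estimate of the same accuracy. This requires exponential $\beta$-mixing and an estimator of the potential with a known polynomial rate, however slow. In both settings the observable must have all moments and a conditional law that is not purely singular, and the asymptotic variance is estimated at the rate $N^{-1/2}$. Under exponential mixing without the Markov property, every method loses a factor of at least $(\log N)^d$ in the worst case.

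*Keywords:* bootstrap; disagreement percolation; Edgeworth expansion; Markov random field; Nummelin splitting; regeneration

## 1. Introduction

For $N$ independent and identically distributed (i.i.d.) observations, the bootstrap of Efron (1979) estimates the law of the studentized mean with error $O_P(N^{-1})$ (Hall 1992). Much work has aimed at recovering this accuracy under dependence. The known rates for the moving block bootstrap fall short by a power of $N$ (Götze and Künsch 1996; see also Lahiri 2010). For Markov chains, Horowitz (2003) came close under strong smoothness conditions. Bertail and Clémençon (2006) reached the i.i.d. rate for chains with a known atom: their regenerative block bootstrap (RBB) resamples the excursions from that atom. They also treated Harris chains through the splitting technique of Nummelin (1978), at a rate governed by that of a transition density estimate. Their method and its descendants (for instance, Choi and Ciołek 2025) rely on the fact that one point cuts the time axis in two.

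Less is known for spatial data. Block resampling goes back to Hall (1985) and Politis and Romano (1993). Standard block estimates of the variance converge only at the rate $N^{-1/(d+2)}$ (Nordman and Lahiri 2004), and flat-top lag windows still lose logarithmic factors when correlations decay exponentially (Politis and Romano 1996). Moreover, the boundary of the observation window changes the variance by a relative amount of order $N^{-1/d}$. For $d\ge2$ this is at least as large as the skewness correction. Levina and Bickel (2006) proved consistency of a nonparametric resampling scheme motivated by the Markov property, and Kaplan et al. (2020) discuss parametric resampling. Jensen (1993) gives Edgeworth expansions for unstudentized sums. We know of no procedure shown to attain the i.i.d. rate for a nonparametric class of dependent fields with $d\ge2$. Our aim is to construct one.

The obstacle is that a field has no excursions. Even when the sites outside an atom form finite clusters, the shapes of these clusters are dependent, because they must fit together. We therefore compare the field with distant parts of itself. Wherever independent copies of a Markov field agree on the boundary of a region, their contents can be exchanged. This observation is due to van den Berg (1993), and Sheffield (2005) uses a randomized form of it. We combine it with Cartier's representation of cumulants by replicas and roots of unity (see Sylvester 1975). With three copies, the variance and the third cumulant of the sum, boundary effects included, become expectations of sums over observable blocks.

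Section 2 describes the resulting bootstrap and states its $O_P(N^{-1})$ accuracy under moment conditions on the blocks. Section 3 treats exponentially mixing Gibbs fields, for which neither an atom nor a percolation condition is needed. There we split the field across several annuli at once, so that the errors caused by estimating the potential are multiplied together. Any polynomial rate for that estimate then yields the full i.i.d. accuracy. Section 3 also shows that mixing alone is not enough. Proofs are collected in Section 4. Unlike Bertail and Clémençon (2006), we assume stationarity and moments of all orders throughout.

## 2. Bootstrapping Markov fields with an atom

### 2.1. Notation and definitions

Two sites of $\mathbb Z^d$ are neighbours if they differ by one of the unit vectors $\pm e_1,\dots,\pm e_d$. We write $|i|$ for the maximum norm and $\operatorname{dist}$ for the associated distance. The set $\partial D$ consists of the sites outside $D$ that have a neighbour in $D$.

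Let $X=(X_i)_{i\in\mathbb Z^d}$ be a stationary field with values in a standard Borel space $E$. Except in Section 3.4, it is assumed to be *Markov*: for finite $D$, the conditional law of $X_D$ given $X_{D^c}$ depends only on $X_{\partial D}$. For a measurable $f:E\to\mathbb R$, put
$$\mu=\mathbb Ef(X_0),\qquad \sigma^2=\sum_j\operatorname{cov}(f(X_0),f(X_j)).$$
We use two conditions on $f$.

(i) *(Moments.)* $\mathbb E|f(X_0)|^p<\infty$ for every $p$.

(ii) *(Non-singularity.)* With positive probability, the conditional law of $f(X_0)$ given the neighbouring values has a non-zero absolutely continuous component.

For $D$ finite and $D'$ disjoint from $D$, let $\beta(D,D')$ be the total variation distance between the law of $(X_D,X_{D'})$ and the product of its marginals.

The field is observed on the window $\{1,\dots,n\}^d$. Fix three translates $\Lambda+h_1,\Lambda+h_2,\Lambda+h_3$ of a box $\Lambda$, and a cube $\Lambda_0$ of side $\lfloor\sqrt n\rfloor$. We require these four sets to lie at distance at least $3\sqrt n$ from each other and from the complement of the window, and
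$$N:=3|\Lambda|=n^d\{1-O(n^{-1/2})\}.$$
This is achieved by cutting the window into three slabs and trimming them. The cube $\Lambda_0$ is used only in Section 3.

Let $\Lambda^+$ be the set of sites within distance $\sqrt n$ of $\Lambda$. The *replicas* are $X_i^a=X_{i+h_a}$, for $i\in\Lambda^+$ and $a=1,2,3$. We estimate $\mu$ by
$$\hat\mu_n=N^{-1}\sum_{a=1}^3\sum_{i\in\Lambda}f(X_i^a).$$
A quantity is called *negligible* if it is $O(N^{-p})$ for every $p$.

### 2.2. Preliminary remarks

The replicas are nearly independent. Suppose for now that they are independent copies of $X$ on all of $\mathbb Z^d$, and write $\mathbf X=(X^1,X^2,X^3)$. With $\omega=e^{2\pi\mathrm i/3}$, set
$$\zeta_i=\sum_a\omega^af(X^a_i),\qquad S_i=\sum_a\{f(X_i^a)-\mu\},\qquad \zeta(D)=\sum_{i\in D}\zeta_i,\qquad S=\sum_{i\in\Lambda}S_i .$$
Centring $f$ does not change $\zeta_i$. Expanding the products therefore gives
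$$\mathbb E\zeta_i\bar\zeta_j=3\operatorname{cov}(f(X_i),f(X_j)),\qquad 
\mathbb E\zeta_i\zeta_j\zeta_l=\mathbb E\zeta_i\bar\zeta_jS_l=3\operatorname{cum}(f(X_i),f(X_j),f(X_l)).\tag{1}$$
The *rotation* $R(x^1,x^2,x^3)=(x^3,x^1,x^2)$ multiplies $\zeta_i$ by $\omega$ and leaves $S_i$ unchanged.

Let $\mathcal D$ be the set of sites at which the three values are not all equal. Its connected components are the *regeneration blocks*. We denote by $\mathcal B(i)$ the block containing $i$, with $\mathcal B(i)=\emptyset$ if $i\notin\mathcal D$. Note that $\zeta_i=0$ off $\mathcal D$. Let $\mathcal H$ be the $\sigma$-field generated by $\mathcal D$ and the values off $\mathcal D$. The following form of van den Berg's observation replaces the strong Markov property.

**Proposition 2.1.** *Suppose that the blocks of three independent copies are almost surely finite. Given $\mathcal H$, the restrictions of $\mathbf X$ to the different blocks are independent. The conditional law of each is invariant under $R$, and depends only on the block and the values on its boundary.*

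Let $v_n$ and $\kappa_n$ be three times the variance and three times the third cumulant of $\sum_{i\in\Lambda}f(X_i)$, and put $\gamma_n=\kappa_n/v_n^{3/2}$. Given estimates $\hat v_n$ and $\hat\kappa_n$, we set
$$T_n=N(\hat\mu_n-\mu)/\hat v_n^{1/2},\qquad \hat\gamma_n=\hat\kappa_n/\hat v_n^{3/2}.\tag{2}$$
Such ratios are taken to be zero if the variance estimate is not positive.

### 2.3. The spatial regenerative block bootstrap algorithm

1. Mark the sites of $\Lambda^+$ at which the three replicas are not all equal. Find the connected components of the marked set, and keep the $M$ components $\mathcal B$ that meet $\Lambda$.

2. For each of them compute the sums $F^a(\mathcal B)=\sum_{i\in\mathcal B\cap\Lambda}f(X_i^a)$ and the residuals $r^a(\mathcal B)=F^a(\mathcal B)-\frac13\sum_bF^b(\mathcal B)$. Define $T_n$ and $\hat\gamma_n$ by (2), with
$$\hat v_n=\frac32\sum_{\mathcal B,a}r^a(\mathcal B)^2=\sum_{\mathcal B}|\zeta(\mathcal B\cap\Lambda)|^2,\qquad
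\hat\kappa_n=\frac92\sum_{\mathcal B,a}r^a(\mathcal B)^3=\operatorname{Re}\sum_{\mathcal B}\zeta(\mathcal B\cap\Lambda)^3 .$$

3. Draw $M^*=\lfloor M/2\rfloor$ values $r_1^*,\dots,r^*_{M^*}$ with replacement from the $3M$ residuals.

4. Compute $T_n^*=\sum_qr_q^*\big/\big(\sum_qr_q^{*2}\big)^{1/2}$.

The bootstrap distribution is $H_{\rm RBB}(x)=\mathbb P^*(T_n^*\le x)$, where $\mathbb P^*$ denotes probability given the data. The identities in step 2 follow from $r^a(\mathcal B)=\frac23\operatorname{Re}\{\omega^{-a}\zeta(\mathcal B\cap\Lambda)\}$. The asymptotic variance is estimated by
$$\hat\sigma_n^2=N^{-1}\operatorname{Re}\sum_{\mathcal B}\zeta(\mathcal B\cap\Lambda)\overline{\zeta(\mathcal B)}.$$

**Remark 2.1.** Centring within a block reduces the skewness, and the resample size $M/2$ compensates for this exactly. Rao and Wu (1988) match third moments in stratified sampling in a similar way.

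### 2.4. Second-order accuracy of the spatial RBB

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put
$$\Psi_\gamma(x)=\Phi(x)+\frac\gamma6(2x^2+1)\phi(x).$$

**Theorem 2.2.** *Let $X$ be a stationary Markov field satisfying* (i) *and*

(iii) *(Block moments.) For three independent copies of $X$, $\mathbb E|\mathcal B(0)|^p<\infty$ for every $p$.*

*Then*

(a) $\hat\sigma_n^2-\sigma^2=O_P(N^{-1/2})$.

*If* (ii) *also holds, then*

(b) $\sup_x|\mathbb P(T_n\le x)-\Psi_{\gamma_n}(x)|=O(N^{-1})$ *and* $\hat\gamma_n-\gamma_n=O_P(N^{-1})$;

(c) $\mathbb P\{T_n\le z-\hat\gamma_n(2z^2+1)/6\}=\Phi(z)+O(N^{-1})$ *for each fixed $z$*;

(d) $\sup_x|H_{\rm RBB}(x)-\mathbb P(T_n\le x)|=O_P(N^{-1})$.

The expansion in (b) has the same form as that of Student's statistic for i.i.d. data. Part (c) gives one-sided confidence bounds with coverage error $O(N^{-1})$.

To check (iii), suppose that some state $o$ is an atom, in the sense that $\mathbb P(X_0=o\mid X_{\partial\{0\}})\ge\delta$ almost surely. Then $\mathcal D$ is stochastically dominated by site percolation with parameter $1-\delta^3$. Hence (iii) holds when this number is below the critical probability (Grimmett 1999). For $d=1$ any $\delta>0$ suffices, and for $d=2$ it is enough that $\delta\ge0.8$. This covers sparse fields in which most sites are empty and the others carry continuous amounts. No smoothness of the interaction is needed, and the algorithm does not need to know $o$.

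## 3. Approximate regeneration for general Gibbs fields

### 3.1. Gibbs fields and the splitting technique

Assume now that there are a $\sigma$-finite measure $\lambda$ and measurable potentials $U_1,\dots,U_d:E^2\to\mathbb R$ with the following property. For finite $D$, the conditional law of $X_D$ given $X_{D^c}$ has a $\lambda^D$-density proportional to $e^{-H_D}$, where
$$H_D(x)=\sum_{\{i,\,i+e_u\}\cap D\neq\emptyset}U_u(x_i,x_{i+e_u}).$$
One-site terms are absorbed into the $U_u$. The potentials are unknown. We make two assumptions.

$\mathrm H_1$. There are $C,c>0$ such that $\beta(D,D')\le C|D|e^{-c\operatorname{dist}(D,D')}$.

$\mathrm H_2$. There are known sets $E_n\subset E$ with $\lambda(E_n)<\infty$ and $\mathbb P(X_0\notin E_n)$ negligible, estimators $\hat U_u$ computed from $X_{\Lambda_0}$, and a known $\alpha>0$, such that $U_u$ and $\hat U_u$ are bounded on $E_n^2$ and
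$$\mathbb P\Big(\max_u\sup_{E_n^2}|\hat U_u-U_u|>N^{-\alpha}\Big)=O(N^{-1}).$$

Assumption $\mathrm H_1$ holds under Dobrushin's uniqueness condition (Georgii 1988, Chapter 8). It concerns only the observed law, however, and does not require the Gibbs measure to be unique.

Consider an annulus $A=\{j:\rho<|j-j_0|<\rho'\}$, with integer radii and $\rho'\ge\rho+2$. For configurations $x$ inside it and $y$ outside it, let
$$Z_A(x,y)=\int_{E_n^A}e^{-H_A(x,\xi,y)}\,\lambda^A(d\xi).$$
We set $Z_A=0$ if some value on $\partial A$ is not in $E_n$. For triples of configurations define, with $0/0=0$,
$$\mathbf Z_A(\mathbf x,\mathbf y)=\prod_aZ_A(x^a,y^a),\qquad
\delta_A(\mathbf x,\mathbf y)=\frac{\min_{a}\mathbf Z_A(R^a\mathbf x,\mathbf y)}{\mathbf Z_A(\mathbf x,\mathbf y)}.$$

The numerator minorizes the kernel $\mathbf Z_A$ and is unchanged when the inside is rotated. Thus $\delta_A$ is the analogue of the success probability of Nummelin's coin. On success, the outside forgets which replica is which inside. We shall use these probabilities as weights, so no coins need to be drawn.

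### 3.2. Approximating the regeneration weights

Let $\hat{\mathbf Z}_A$ and $\hat\delta_A$ be defined with $\hat U$ in place of $U$. Fix an integer $k\ge2/\alpha$ and put $m=\lceil(\log N)^2\rceil$.

For a site $i$, let $i^\circ$ be obtained by rounding each coordinate down to an even integer. For an integer $r\ge2k+5$, put $b=2\lfloor(r-1)/(2k+4)\rfloor$ and
$$A_q=\{j:qb<|j-i^\circ|<(q+1)b\},\qquad q=1,\dots,k+1 .$$
Each of these annuli separates $i$ from all sites at distance $r$ from $i$. Define
$$w_i(r)=\begin{cases}1,& r<2k+5,\\ 1-\prod_{q=1}^{k+1}\hat\delta_{A_q}(\mathbf X),& 2k+5\le r\le m,\\ 0,& r>m.\end{cases}$$
These weights replace the indicator that two sites lie in the same block. The estimates are now
$$\hat v_n=\operatorname{Re}\sum_{i,j\in\Lambda}w_i(|j-i|)\zeta_i\bar\zeta_j,\qquad
\hat\kappa_n=\operatorname{Re}\sum_{i,j,l\in\Lambda}w_i(|j-i|\vee|l-i|)\zeta_i\zeta_j\zeta_l,$$
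$$\hat\sigma_n^2=N^{-1}\operatorname{Re}\sum_{i\in\Lambda}\sum_{j\in\Lambda^+}w_i(|j-i|)\zeta_i\bar\zeta_j ,$$
and $T_n$ and $\hat\gamma_n$ are again given by (2).

### 3.3. Main asymptotic theorem

**Theorem 3.1.** *Let $X$ be a stationary Gibbs field as in Section 3.1, satisfying* (i), $\mathrm H_1$ *and* $\mathrm H_2$. *Then conclusion* (a) *of Theorem 2.2 holds for the estimates of Section 3.2. If* (ii) *also holds, then so do* (b) *and* (c). *In particular,*
$$\sup_x|\Psi_{\hat\gamma_n}(x)-\mathbb P(T_n\le x)|=O_P(N^{-1}).$$

The exponent $\alpha$ determines the number of annuli but does not enter the rate. Very little smoothness is therefore needed.

**Proposition 3.2.** *Let $E=[0,1]^\ell$ with Lebesgue measure, and let the $U_u$ be Hölder continuous with exponent $s\in(0,1]$. Under $\mathrm H_1$, assumption $\mathrm H_2$ holds for an equivalent choice of potentials, with $E_n=E$ and any $\alpha<s/\{12\ell(2d+1)\}$.*

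**Remark 3.1.** In this section there are no blocks to resample, and the estimate of the distribution is explicit. It involves integrals over annuli of radius at most $m$. We do not study the cost of computing them.

### 3.4. The role of the Markov property

Whatever positive standardization is used, the distribution function of the standardized mean takes the value $\mathbb P(\hat\mu_n\le\mu)$ at zero. The next bound therefore applies to all standardizations.

**Theorem 3.3.** *Let $f(x)=x$. There is $c>0$ such that the following holds for all large $n$ and every estimator $\hat h$ computed from the window. There is a stationary real field, not necessarily Markov, with $\beta(D,D')\le|D|e^{-\operatorname{dist}(D,D')}$, for which*
$$\mathbb P\big\{|\hat h-\mathbb P(\hat\mu_n\le\mu)|\ge c(\log N)^d/N\big\}\ge1/4 .$$
*The field can be taken to be a field of signs plus independent standard Gaussian noise.*

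By contrast, the proofs of (a)–(c) are uniform over families of Markov fields that satisfy the assumptions with common constants. Here (ii) is quantified by the number $\theta$ in (5) below.

## 4. Technical proofs

Constants $C,C_p,c$ may change from line to line. We begin with three lemmas on an arbitrary field satisfying
$$\beta(D,D')\le C_p|D|\operatorname{dist}(D,D')^{-p}\quad\text{for every }p.\tag{3}$$

An array of real variables $\xi_i$, indexed by at most $N$ sites, is called *quasi-local* if there are variables $\xi_i^{[r]}$, determined by the field within distance $r$ of $i$, such that
$$\|\xi_i\|_p\le C_p,\qquad \|\xi_i-\xi_i^{[r]}\|_p\le C_pr^{-p}\qquad\text{for all }p,r\ge1.$$
Its *normalized sum* is $N^{-1/2}\sum_i(\xi_i-\mathbb E\xi_i)$. The field and the array may depend on $N$, and the bounds below depend only on the constants in the hypotheses. We use Davydov's inequality: the covariance of $\xi=\xi(X_D)$ and $\xi'=\xi'(X_{D'})$ is at most $C\beta(D,D')^{1/2}\|\xi\|_4\|\xi'\|_4$ in modulus.

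**Lemma 4.1.** *Joint cumulants of order $q\ge2$ of normalized sums of quasi-local arrays are $O(N^{1-q/2})$. In particular, all moments of such sums are bounded.*

*Proof.* Any $q$ sites with diameter $\Delta\ge3q$ split into two groups at distance at least $\Delta/q$. Replace each variable by its approximation of radius $\Delta/(3q)$. By Davydov's inequality, every mixed moment then factorizes between the groups up to $O(\Delta^{-p})$. The joint cumulant is a polynomial in these moments that vanishes when they factorize, so it is $O(\Delta^{-p})$ for every $p$. Its sum over all $q$-tuples is $O(N)$. ∎

**Lemma 4.2.** *Let $Y\in\mathbb R^3$ be a vector of such normalized sums, with characteristic function $\varphi$. Let $P$ be the Taylor polynomial of degree four of $\log\varphi$ at zero. For every multi-index $\nu$ and every $\eta>0$,*
$$\sup_{|t|\le\log N}|\partial^\nu(\varphi-e^P)(t)|=O(N^{-3/2+\eta}).$$

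*Proof.* We use a variant of the method of Tikhomirov (1980), together with the Landau–Kolmogorov inequality on a unit ball,
$$|\partial^\nu G(0)|\le C_J\big(\|G\|_\infty+\|G\|_\infty^{1-|\nu|/J}\|D^JG\|_\infty^{|\nu|/J}\big),\qquad J>|\nu| .$$
Taking $J$ large gives the following rule. If $G=O(N^{-a})$ and its derivatives of every order are $O(N)$, then each derivative at the centre is $O(N^{-a+\eta})$.

By Lemma 4.1 this rule applies to $\varphi-e^P$. It thus suffices to treat $\nu=0$ on $|t|\le2\log N$. Working along each ray, we may assume that $Y=N^{-1/2}\sum_i\xi_i$ is scalar. Put
$$\rho=\lceil N^\eta\rceil,\qquad \varepsilon=\rho^dN^{-1/2}\log N,$$
with $\eta$ small. At negligible cost we may assume that each $\xi_i$ is centred and determined within distance $\rho$ of $i$.

Write $L(\xi)=\mathbb E(\xi e^{\mathrm itY})$. Suppose that $\xi$ has bounded moments and is determined within distance $a\rho$ of $i$, where $a$ is bounded. Let $Z=N^{-1/2}\sum_{|j-i|\le(a+2)\rho}\xi_j$. Then $\xi$ and $Y-Z$ depend on sets at distance at least $\rho$, so $L((\xi-\mathbb E\xi)e^{-\mathrm itZ})$ is negligible. Hence
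$$L(\xi)=\varphi(t)\,\mathbb E\xi+L(\xi')+O(\varepsilon^4),\qquad \xi'=(\xi-\mathbb E\xi)\,g(tZ),$$
where $g$ is the cubic Taylor polynomial of $1-e^{-\mathrm iy}$. The variable $\xi'$ is determined within distance $(a+3)\rho$ of $i$, and $\|g(tZ)\|_p=O(\varepsilon)$.

Apply this identity four times, starting from $\xi_i$. The last term $L(\cdot)$ is $O(\varepsilon^4)$. The coefficient of $\varphi(t)$ is a polynomial in $t$ of bounded degree, without constant term, in which $t^q$ has coefficient $O(\rho^{dq}N^{-q/2})$. Its terms of degree at least four are $O(\varepsilon^4)$. Since $\varphi'=\mathrm iN^{-1/2}\sum_iL(\xi_i)$, we obtain
$$\varphi'=Q\varphi+G,\qquad G=O(N^{1/2}\varepsilon^4)=O(N^{-3/2+5d\eta}),$$
where $Q$ is a cubic polynomial with coefficients $O(\rho^{3d})$.

By the rule above, the first three derivatives of $G$ at zero are $O(N^{-3/2+6d\eta})$. The cubic Taylor polynomial of $\varphi'/\varphi=Q+G/\varphi$ is $P'$, so the coefficients of $Q-P'$ obey the same bound. Thus
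$$\varphi'=P'\varphi+O(N^{-3/2+7d\eta})\qquad\text{for }|t|\le2\log N.$$
For $|u|\le|t|\le 2\log N$ we have $\operatorname{Re}\{P(t)-P(u)\}\le C$. Indeed, the quadratic part is non-positive, the cubic part is imaginary, and the quartic coefficient is $O(N^{-1})$. Solving the differential equation gives $\varphi=e^P+O(N^{-3/2+8d\eta})$, and $\eta$ is arbitrary. ∎

**Lemma 4.3.** *Let $Y$ be as in Lemma 4.2, with $\mathbb EY_1^2=1$, $\mathbb EY_1^3=\gamma$ and $N^{-1/2}\mathbb EY_1Y_2=\gamma+O(N^{-1})$. Suppose that, outside an event of negligible probability,*
$$T=Y_1-\frac{Y_1Y_2}{2\sqrt N}+\frac{Q(Y)}N+O\big(N^{-3/2}(1+|Y|)^C\big),\tag{4}$$
*where $Q$ is a polynomial with bounded degree and coefficients. Suppose also that $\mathbb Ee^{\mathrm itT}=O(N^{-2})$ uniformly for $\log N\le|t|\le N$. Then*
$$\sup_x|\mathbb P(T\le x)-\Psi_\gamma(x)|=O(N^{-1}).$$

*Proof.* Redefine $T=0$ on the exceptional event, so that $\mathbb E|T|\le C$. For $|t|\le\log N$, Taylor's formula gives
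$$\mathbb Ee^{\mathrm itT}=\mathbb E\,e^{\mathrm itY_1}\Big\{1-\frac{\mathrm itY_1Y_2}{2\sqrt N}+\frac{\mathrm itQ(Y)-t^2Y_1^2Y_2^2/8}{N}\Big\}+O(N^{-4/3}).$$
The expectations on the right are combinations of derivatives of $\varphi$ at $(t,0,0)$. Put $e(t)=(1+|t|)^Ce^{-t^2/2}$. By Lemmas 4.1 and 4.2, up to errors $O(N^{-4/3})$,
$$\mathbb Ee^{\mathrm itY_1}=e^{-t^2/2}\{1+\gamma(\mathrm it)^3/6\}+O(|t|e(t)/N),$$
$$\mathbb E\,Y_1Y_2e^{\mathrm itY_1}=(1-t^2)e^{-t^2/2}\,\mathbb EY_1Y_2+O(e(t)/\sqrt N),$$
and the expectations involving $Q(Y)$ and $Y_1^2Y_2^2$ are $O(e(t))$. Therefore
$$\mathbb Ee^{\mathrm itT}=e^{-t^2/2}\Big[1-\gamma\Big\{\frac{\mathrm it}2+\frac{(\mathrm it)^3}3\Big\}\Big]+O(|t|e(t)/N)+O(N^{-5/4}).$$
The first term is the Fourier–Stieltjes transform of $\Psi_\gamma$.

Now apply Esseen's smoothing inequality with cut-off $N$. For $|t|\le1/N$ both transforms are $1+O(|t|)$. The last display covers $1/N\le|t|\le\log N$, and the hypothesis covers the remaining range. ∎

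The next lemma is common to Theorems 2.2 and 3.1. Call a site of $\Lambda$ *free* if all its coordinates are odd. Let $\mathcal G$ be generated by $\mathbf X_j$ at all non-free sites of $\mathbb Z^d$, together with $\zeta_i$ and $\mathbb 1\{i\in\mathcal D\}$ at the free sites.

**Lemma 4.4.** *Let the replicas be independent copies of a stationary Markov field satisfying* (3), (i) *and* (ii). *Let $\hat v_n$ and $\hat\kappa_n$ be $\mathcal G$-measurable sums of quasi-local arrays indexed by $\Lambda$, with*
$$\mathbb E\hat v_n=v_n+O(1),\qquad \mathbb E\hat\kappa_n=\kappa_n+O(1),\qquad \mathbb E\hat v_nS=\kappa_n+O(N^{1/2}).$$
*Then conclusions* (b) *and* (c) *of Theorem 2.2 hold.*

*Proof.* We first obtain a conditional Cramér condition, in the spirit of Götze and Hipp (1983). No two free sites are neighbours, so the triples at the free sites are independent given all the others. They remain independent given $\mathcal G$, which adds a function of each. For a free site $i$, put
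$$\rho_i=\sup_{|\tau|\ge1}|\mathbb E(e^{\mathrm i\tau S_i}\mid\mathcal G)| .$$
This is a fixed function of $\mathbf X$ at $i$ and its neighbours.

By (ii), with positive probability the law of $(\zeta_i,S_i)\in\mathbb C\times\mathbb R$ given the neighbours has an absolutely continuous component. This component is carried by $\{\zeta_i\ne0\}\subset\{i\in\mathcal D\}$. By disintegration, the law of $S_i$ given $\mathcal G$ has an absolutely continuous component with positive probability. By the Riemann–Lebesgue lemma, there is $\theta>0$ such that
$$\mathbb P(\rho_i\le1-\theta)\ge\theta.\tag{5}$$
By Lemma 4.1, at least $cN$ free sites satisfy $\rho_i\le1-\theta$, outside an event of negligible probability. At such sites $\operatorname{var}(S_i\mid\mathcal G)\ge1-\rho_i^2\ge\theta$. Hence $v_n=\operatorname{var}S$ is of exact order $N$.

Every characteristic function $\chi$ satisfies $1-|\chi(2\tau)|^2\le4\{1-|\chi(\tau)|^2\}$. By repeated doubling,
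$$\sup_{1\le|\tau|\le2}|\chi(\tau)|\le1-\theta\quad\Longrightarrow\quad|\chi(\tau)|\le1-\theta|\tau|^2/8\ \text{ for }|\tau|\le1.\tag{6}$$
By Lemma 4.1, $|\hat v_n/v_n-1|\le1/2$ outside an event of negligible probability. Since $\hat v_n$ is $\mathcal G$-measurable, outside such an event
$$|\mathbb E(e^{\mathrm itT_n}\mid\mathcal G)|\le\exp\{-c\min(t^2,N)\}\quad\text{for all }t.$$
The same bound holds for $T=T_n+a(\hat\gamma_n-\gamma_n)$, for any constant $a$.

Put
$$Y_1=\frac S{v_n^{1/2}},\qquad Y_2=\frac{\sqrt N(\hat v_n-\mathbb E\hat v_n)}{v_n},\qquad Y_3=\frac{N(\hat\kappa_n-\mathbb E\hat\kappa_n)}{v_n^{3/2}}.$$
Then $\mathbb EY_1^3=\gamma_n=O(N^{-1/2})$ and $N^{-1/2}\mathbb EY_1Y_2=\gamma_n+O(N^{-1})$. Also $\hat v_n/v_n=1+N^{-1/2}Y_2+O(N^{-1})$, with a non-random remainder. On $\{|\hat v_n/v_n-1|\le1/2\}$, Taylor's formula shows that $T_n$ has the form (4) and that
$$\hat\gamma_n-\gamma_n=N^{-1}\big(Y_3-\tfrac32\sqrt N\gamma_nY_2\big)+O\big(N^{-3/2}(1+|Y|)^C\big).$$
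So Lemma 4.3 applies to $T$. Taking $a=0$ gives (b). Taking $a=(2z^2+1)/6$ shows that the probability in (c) is
$$\Psi_{\gamma_n}(z-a\gamma_n)+O(N^{-1})=\Phi(z)+O(N^{-1}).\qquad∎$$

**Proof of Proposition 2.1.** Let $D_1,\dots,D_q$ be finite connected sets, pairwise disjoint and non-adjacent. Condition on $\mathbf X$ off their union. By the Markov property, the $3q$ restrictions $X^a_{D_p}$ are then independent. If the replicas agree on $\partial D_p$, the law of $X^a_{D_p}$ does not depend on $a$.

The sets $D_p$ are all blocks exactly when the replicas agree on every $\partial D_p$ and every event $\{D_p\subset\mathcal D\}$ occurs. The latter event depends only on $\mathbf X_{D_p}$ and is invariant under $R$. Conditioning on these events therefore preserves both the independence over $p$ and the invariance.

On the event that the $D_p$ are blocks, $\mathcal H$ is determined by $\mathbf X$ off their union. The conditional law just found depends only on the boundary values, which are $\mathcal H$-measurable. It is therefore also the conditional law given $\mathcal H$. There are countably many choices of $D_1,\dots,D_q$, and the result follows. ∎

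**Proof of Theorem 2.2.** *Reduction to independent replicas.* Take three independent copies and rotate all the blocks that meet a finite set $D$. By Proposition 2.1 the law is unchanged. The new first copy equals $X^3$ on $D$, and it equals $X^1$ on $D'$ unless some block meets both sets. Since $(X^3_D,X^1_{D'})$ has the product law,
$$\beta(D,D')\le|D|\,\mathbb P\{|\mathcal B(0)|>\operatorname{dist}(D,D')\}.$$
Thus (iii) implies (3).

The sets $\Lambda^++h_a$ are at mutual distance at least $\sqrt n$. At negligible cost in total variation, we may therefore take the replicas to be restrictions of independent copies of $X$. By (iii), the probability that a block meets both $\Lambda$ and the complement of $\Lambda^+$ is negligible. So we may work with the blocks of the infinite copies.

*Parts* (a)–(c). The quantities $\hat v_n$, $\hat\kappa_n$ and $N\hat\sigma_n^2$ are the sums over $i\in\Lambda$ of the real parts of
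$$\zeta_i\overline{\zeta(\mathcal B(i)\cap\Lambda)},\qquad \zeta_i\,\zeta(\mathcal B(i)\cap\Lambda)^2,\qquad \zeta_i\overline{\zeta(\mathcal B(i))}.$$
By (i) and (iii), the variable
$$\Xi_i=\sum_{j\in\mathcal B(i)}|\zeta_j|\le\sum_j|\zeta_j|\,\mathbb 1\{|\mathcal B(i)|>|j-i|\}$$
has moments of all orders. Multiplying by the indicator that $\mathcal B(i)$ lies within distance $r-1$ of $i$ shows that the three arrays are quasi-local. They are also $\mathcal G$-measurable.

Suppose that $i,j\in\mathcal D$ lie in different blocks. Rotating $\mathcal B(i)$ multiplies both $\zeta_i\bar\zeta_j$ and $\zeta_i\bar\zeta_jS_l$ by $\omega$. If $i,j,l\in\mathcal D$ are not all in one block, it multiplies $\zeta_i\zeta_j\zeta_l$ by $\omega$ or $\omega^2$. By Proposition 2.1, these products have conditional mean zero given $\mathcal H$. Together with (1), this gives the exact identities
$$\mathbb E\hat v_n=v_n,\qquad \mathbb E\hat\kappa_n=\mathbb E\hat v_nS=\kappa_n,\qquad \mathbb E\hat\sigma_n^2=\sigma^2 .$$
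Lemma 4.1 now gives (a), and Lemma 4.4 gives (b) and (c).

*A Cramér condition for the residuals.* For a block $\mathcal B$, let $r=\frac23\operatorname{Re}\{\omega^{-1}\zeta(\mathcal B)\}$. This equals $r^1(\mathcal B)$ when $\mathcal B\subset\Lambda$. Put
$$\rho(\mathcal B)=\sup_{|(\tau,u)|\ge1}\big|\mathbb E(e^{\mathrm i\tau r+\mathrm iur^2}\mid\mathcal H)\big| .$$
Given $\{0\in\mathcal D\}$ and the values at all other sites, the variable $r$ of the block $\mathcal B(0)$ has an absolutely continuous component with positive probability, by (ii). Averaging, the same is true given $\mathcal H$.

For integrable $g$, the integral $\int e^{\mathrm i\tau y+\mathrm iuy^2}g(y)\,dy$ tends to zero as $|(\tau,u)|\to\infty$. This follows from van der Corput's lemma for step functions, and then by approximation. Hence, for some $\theta'>0$,
$$\mathbb P\{0\in\mathcal D,\ \rho(\mathcal B(0))\le1-\theta'\}>0.$$

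Call a block *good* if it lies in $\Lambda$ and $\rho(\mathcal B)\le1-\theta'$. The number of good blocks is the sum over $i\in\Lambda$ of $|\mathcal B(i)|^{-1}\mathbb 1\{i\text{ lies in a good block}\}$. This array is quasi-local, and the sum has mean at least $cN$. With probability tending to one there are therefore at least $cN/2$ good blocks. Since $3M\le N$, the number $M$ is then of exact order $N$.

Given $\mathcal H$, the residuals $r^1(\mathcal B)$ of the good blocks are independent. Apply Hoeffding's inequality to the average of $e^{\mathrm i\tau r+\mathrm iur^2}$ over these blocks, at each point of an $N^{-1}$-net of $\{1\le|(\tau,u)|\le N^4\}$. The net has polynomial size, and the average has Lipschitz constant $O_P(1)$. With probability tending to one, its modulus is thus at most $1-\theta'/2$ on the whole region. These residuals form a fixed positive fraction of the pool. By (6),
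$$|\mathbb E^*e^{\mathrm i\tau r_1^*+\mathrm iur_1^{*2}}|\le1-c\min(\tau^2,1)\qquad\text{for }|(\tau,u)|\le N^4.\tag{7}$$

*Part* (d). We have
$$\mathbb E^*r_1^*=0,\qquad s_*^2:=\mathbb E^*r_1^{*2}=\frac{2\hat v_n}{9M},\qquad \mathbb E^*r_1^{*3}=\frac{2\hat\kappa_n}{27M},\qquad \mathbb E^*|r_1^*|^p\le\frac1M\sum_{i\in\Lambda}\Xi_i^p.$$
Fix $\epsilon>0$ and apply Markov's inequality to the last sum, with failure probability $\epsilon2^{-p}$ for each integer $p\geq1$. We obtain an event of probability at least $1-\epsilon-o(1)$ on which (7) holds, $M\ge cN$, $s_*^2\ge c$, and $\mathbb E^*|r_1^*|^p\le C_p$ for all $p$. We work on this event.

Let $S^*=\sum_q r_q^*$ and $V^*=\sum_q r_q^{*2}$, and put
$$Y_1=\frac{S^*}{s_*\sqrt{M^*}},\qquad Y_2=\frac{V^*-M^*s_*^2}{s_*^2\sqrt{M^*}},\qquad Y_3=0.$$
These are normalized sums of i.i.d. variables. The statistic $T_n^*=Y_1(1+Y_2/\sqrt{M^*})^{-1/2}$ has the form (4), with $M^*$ in place of $N$. Moreover
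$$\frac{\mathbb E^*Y_1Y_2}{\sqrt{M^*}}=\mathbb E^*Y_1^3=\hat\gamma_n\sqrt{\frac M{2M^*}}=\hat\gamma_n+O(N^{-1}).$$

It remains to bound $\mathbb E^*e^{\mathrm itT_n^*}$ for $\log M^*\le|t|\le M^*$. Take a smooth compactly supported $\chi\ge0$ whose integer translates sum to one. Outside an event of negligible probability, $|V^*/(M^*s_*^2)-1|\le1/2$. This range is covered by $O(N^3)$ of the functions $\chi(N^2V^*-q)$.

On the support of the $q$th function, replace $t/\sqrt{V^*}$ by $\tau_q=tN/\sqrt q$. The total error in $\mathbb E^*e^{\mathrm itT_n^*}$ is $O(|t|N^{-7/2}\mathbb E^*|S^*|)=O(N^{-2})$. By Fourier inversion,
$$|\mathbb E^*e^{\mathrm i\tau_qS^*}\chi(N^2V^*-q)|\le C\int|\hat\chi(y)|\,|\mathbb E^*e^{\mathrm i\tau_qS^*+\mathrm iN^2yV^*}|\,dy .$$
The part $|y|>N$ is negligible because $\hat\chi$ decreases rapidly. The part $|y|\le N$ is $O(e^{-c(\log N)^2})$ by (7). Hence $\mathbb E^*e^{\mathrm itT_n^*}=O(N^{-2})$.

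Lemma 4.3 now gives $\sup_x|H_{\rm RBB}(x)-\Psi_{\hat\gamma_n}(x)|=O_P(N^{-1})$. Together with (b), this proves (d). ∎

**Proof of Theorem 3.1.** By $\mathrm H_1$, at negligible cost in total variation, we may take the replicas to be independent copies of $X$ that are also independent of $\hat U$. Condition on $\hat U$, and suppose that its error is at most $N^{-\alpha}$. The opposite event has probability $O(N^{-1})$, and all bounds below are uniform in $\hat U$.

Put $\epsilon_n=m^dN^{-\alpha}$. Every annulus used meets $O(m^d)$ edges, so
$$\hat{\mathbf Z}_A=\mathbf Z_Ae^{O(\epsilon_n)},\qquad \hat\delta_A=\delta_Ae^{O(\epsilon_n)}.\tag{8}$$

We shall use the following factorization. Select $p$ of the annuli attached to a pair $(i,r)$, and relabel them $A_1,\dots,A_p$ from the inside out. Their complement consists of layers $L_0,\dots,L_p$, of which only the last is infinite. Let $\mathcal E$ be the event that all values of the replicas on these annuli and their boundaries lie in $E_n$. Then $\mathbb P(\mathcal E^c)$ is negligible, and
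$$\mathbb P(\mathcal E,\ \mathbf X_{L_0}\in d\mathbf x_0,\dots,\mathbf X_{L_p}\in d\mathbf x_p)=\prod_{q=1}^p\mathbf Z_{A_q}(\mathbf x_{q-1},\mathbf x_q)\prod_{q=0}^p\nu_q(d\mathbf x_q),\tag{9}$$
where each $\nu_q$ is the threefold product of a $\sigma$-finite measure. In particular, $\nu_q$ is invariant under $R$.

To see (9), write down the Gibbs density on the finite set $L_p^c$ given the values on $L_p$. Every edge involved either meets exactly one selected annulus or lies within one finite layer. Integrate over the annuli. Absorb the edges within $L_q$ into $\nu_q$, and absorb the normalizing constant and the law of $\mathbf X_{L_p}$ into $\nu_p$.

**Lemma 4.5.** *For all $p,r\ge1$, $\|w_i(r)\|_p\le C_pr^{-p}$.*

*Proof.* Only the range $2k+5\le r\le m$ needs attention. Select a single annulus $A$, and let $Q$ be the measure (9). Let $Q_a$ be its image under rotation of the inner layer by $R^a$. Then $\mathbb E(\delta_A\mathbb 1_{\mathcal E})$ is the mass of $Q_0\wedge Q_1\wedge Q_2$.

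The product of the laws of $\mathbf X_{L_0}$ and $\mathbf X_{L_1}$ is invariant under this rotation. On every event it differs from $Q$, and hence from each $Q_a$, by at most $\Delta=3\beta(L_0,L_1)+\mathbb P(\mathcal E^c)$. It follows that
$$\mathbb E(1-\delta_A)\le5\Delta\le Cr^de^{-cr}+5\,\mathbb P(\mathcal E^c).$$
Finally, (8) gives $0\le w_i(r)\le\sum_q(1-\delta_{A_q})+C\epsilon_n$. Each $1-\delta_{A_q}$ lies in $[0,1]$, and both $\epsilon_n$ and $\mathbb P(\mathcal E^c)$ are $O(m^{-p})$ for every $p$. ∎

**Lemma 4.6.** *Let $2k+5\le r\le m$ and $|j-i|=r$, and let $l$ be any site. If $\chi$ is one of $\zeta_i\bar\zeta_j$, $\zeta_i\bar\zeta_jS_l$ and $\zeta_i\zeta_j\zeta_l$, then*
$$|\mathbb E\{1-w_i(r)\}\chi|\le C\epsilon_n^k .$$

*Proof.* At most one of the $k+1$ annuli contains $l$. Select $k$ annuli that do not, and call the remaining one $A'$. Then $i\in L_0$, $j\in L_k$, and $l$ lies in some layer. The factor $\hat\delta_{A'}$ depends on a single layer and is invariant under its rotation.

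Put $K_q=\hat\delta_{A_q}\mathbf Z_{A_q}$. By (9), up to a negligible error the expectation equals
$$\int\chi\,\hat\delta_{A'}\prod_{q=1}^kK_q(\mathbf x_{q-1},\mathbf x_q)\prod_{q=0}^k\nu_q(d\mathbf x_q).$$
The kernel $K_q$ is invariant under simultaneous rotation of its arguments. By (8), it equals $e^{O(\epsilon_n)}\min_a\hat{\mathbf Z}_{A_q}(R^a\mathbf x,\mathbf y)$. Hence
$$K_q(R^a\mathbf x,\mathbf y)=K_q(\mathbf x,\mathbf y)\{1+O(\epsilon_n)\}.\tag{10}$$

For $a_1,\dots,a_k\in\{0,1,2\}$, rotate each finite layer $L_q$ by $R^{a_{q+1}+\dots+a_k}$. This leaves the integral unchanged. It replaces $K_q(\mathbf x_{q-1},\mathbf x_q)$ by $K_q(R^{a_q}\mathbf x_{q-1},\mathbf x_q)$, and it multiplies $\chi$ by $\prod_q\omega^{c_qa_q}$. Here $c_q=2$ if $\chi=\zeta_i\zeta_j\zeta_l$ and $A_q$ surrounds $l$, and $c_q=1$ otherwise.

Now average over $a_1,\dots,a_k$. The $q$th factor becomes
$$\frac13\sum_{a=0}^2\omega^{c_qa}K_q(R^a\mathbf x_{q-1},\mathbf x_q).$$
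Since $\sum_a\omega^{c_qa}=0$, (10) bounds its modulus by $C\epsilon_nK_q\le C\epsilon_n\mathbf Z_{A_q}$. By (9) again, the integral is at most $(C\epsilon_n)^k\,\mathbb E|\chi|$ in modulus. ∎

We can now finish the proof of Theorem 3.1. The weight $w_i(r)$ is determined within distance $r$ of $i$. Group the terms of $\hat v_n$, $\hat\kappa_n$ and $N\hat\sigma_n^2$ according to $i$. By Lemma 4.5, the resulting arrays are quasi-local, the approximations being obtained by keeping the terms with $j$ and $l$ within distance $r$ of $i$.

The weights depend only on the boundaries of the annuli. Since the centres and radii are even, every site on these boundaries has an even coordinate and so is not free. Thus $\hat v_n$ and $\hat\kappa_n$ are $\mathcal G$-measurable.

By (1), the differences
$$\mathbb E\hat v_n-v_n,\qquad \mathbb E\hat\kappa_n-\kappa_n,\qquad N(\mathbb E\hat\sigma_n^2-\sigma^2),\qquad \mathbb E\hat v_nS-\kappa_n$$
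are sums of terms $-\operatorname{Re}\mathbb E\{1-w_i(r)\}\chi$. For $\hat\kappa_n$, we let $j$ denote the farther of the two sites from $i$. The terms fall into three ranges.

- Terms with $r<2k+5$ vanish.
- Terms with $r>m$ are multiples of cumulants at sites of diameter at least $r$. By $\mathrm H_1$ and Davydov's inequality they are $O(e^{-cr})$, and their sum is negligible.
- Each remaining term is $O(m^{dk}N^{-2})$, by Lemma 4.6 and $k\alpha\ge2$. There are $O(Nm^{2d})$ such terms in each of the first three differences, and $O(N^2m^d)$ in the last.

The first three differences are therefore $O(1)$, and the last is $O(N^{1/2})$. Lemma 4.1 gives (a), and Lemma 4.4 gives (b) and (c). Since $\gamma_n$ does not depend on $\hat U$, the conditioning can be removed. ∎

**Proof of Proposition 3.2.** Let $p(x\mid\mathbf y)$ be the conditional density of $X_0$ given its $2d$ neighbours, and fix $o\in E$. Put $L(x\mid\mathbf y)=\log p(o\mid\mathbf y)-\log p(x\mid\mathbf y)$. Let $h(x)$ be its value when all neighbours equal $o$. Let $h(x)+J_u(x,y)$ be its value when the neighbour $e_u$ equals $y$ and the others equal $o$. Then
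$$J_u(x,y)=U_u(x,y)-U_u(x,o)-U_u(o,y)+U_u(o,o),$$
and the potentials $J_u(x,y)+\{h(x)+h(y)\}/(2d)$ define the same conditional laws as the $U_u$ (compare Besag 1974). It therefore suffices to estimate $\log p$ uniformly. This function is $s$-Hölder.

The cube $\Lambda_0$ has $N_0\asymp N^{1/2}$ sites whose neighbours all lie in $\Lambda_0$. Divide $E$ into cubes of side $1/b$, where $b=\lfloor N_0^{1/\{6\ell(2d+1)\}}\rfloor$. The joint density of a site and its neighbours is bounded below. Every product of $2d+1$ cubes thus has probability at least $cN_0^{-1/6}$.

By Lemma 4.1 and a union bound, the empirical frequencies of all these products are within $N_0^{-1/3}$ of their probabilities, outside an event of negligible probability. Their relative errors are then $O(N_0^{-1/6})$. The conditional histogram formed from the true probabilities is an average of $p$ over the corresponding cell. The empirical conditional histogram $\hat p$ therefore satisfies
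$$\sup|\log\hat p-\log p|=O(b^{-s}+N_0^{-1/6})=O\big(N^{-s/\{12\ell(2d+1)\}}\big).$$
We set $\hat U=0$ if some cell is empty. This proves $\mathrm H_2$. ∎

**Proof of Theorem 3.3.** Let $m_0=\lfloor(\log N)/6\rfloor$, $I=\{-m_0,\dots,-1\}^d$ and $\vartheta=|I|/(4\sqrt N)$. Take i.i.d. fair signs $\varepsilon_i$, and mark each site independently with probability $\vartheta$. At an unmarked site put $W_i=\varepsilon_i$. At a marked site choose distinct $h,h'\in I$ uniformly and independently of everything else, and put $W_i=\varepsilon_{i+h}\varepsilon_{i+h'}$. Let $X$ be $W$ plus independent standard Gaussian noise. Denote its law by $\mathbb P_1$, and the law with no marks by $\mathbb P_0$. Both have $\mu=0$.

*Mixing.* Under $\mathbb P_1$ the field is $2m_0$-dependent. Erasing the marks within distance $m_0$ of $D$ makes $X_D$ independent of $X_{D^c}$. Hence, for large $n$,
$$\beta(D,D')\le3|D|(2m_0+1)^d\vartheta\le|D|N^{-1/3}\le|D|e^{-2m_0}.$$
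The required mixing bound follows.

*Distance between the laws.* Order the sites lexicographically. Given all variables at earlier sites, $W_i$ is a sign with mean $\vartheta A_i$, where $A_i$ is the average of $\varepsilon_{i+h}\varepsilon_{i+h'}$ over distinct $h,h'\in I$. We have $\mathbb EA_i^2\le4/|I|^2$. A sign with mean $a$ has relative entropy at most $a^2$ with respect to a fair sign. By the chain rule and convexity, the relative entropy of $\mathbb P_1$ with respect to $\mathbb P_0$ on the window is at most $4n^d\vartheta^2/|I|^2\le1/2$. By Pinsker's inequality, their total variation distance there is at most $1/2$.

*Separation of the targets.* By symmetry, $\mathbb P_0(\hat\mu_n\le0)=1/2$. Under $\mathbb P_1$, every moment $\mathbb EW_iW_jW_l$ is non-negative, because a product of the signs $\varepsilon$ has mean $0$ or $1$. Keep only the cases in which $i$ is marked, chooses $j$ and $l$, and these two sites are unmarked. This gives $\mathbb E(N\hat\mu_n)^3\ge c\vartheta N$.

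The variance of $N\hat\mu_n$ is of exact order $N$, by Lemma 4.1 and the presence of the noise. Its skewness $\gamma$ is therefore at least $c(\log N)^d/N$. The Gaussian noise makes the characteristic function of the standardized sum negligible for $|t|\ge\log N$. Lemma 4.2 and Esseen's inequality then give
$$\mathbb P_1(\hat\mu_n\le0)=\tfrac12+\tfrac16\gamma\phi(0)+O(N^{-1})\ge\tfrac12+2c(\log N)^d/N ,$$
after decreasing $c$.

An estimator cannot be at distance less than $c(\log N)^d/N$ from both targets. Its two failure probabilities therefore sum to at least $1/2$, and one of them is at least $1/4$. ∎
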